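# The worst-case dimension dependence of Thompson sampling with dynamic episodes for unknown linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagrani, Sudhakara, Mahajan, Nayyar and Ouyang bound the Bayesian regret of Thompson sampling with dynamic episodes (TSDE) by $\tilde{\mathcal O}((n+m)\sqrt{nT})$ for linear systems with $n$ states, $m$ inputs and a truncated Gaussian prior. Their constants depend on the *type* of the uncertainty set, which bounds the optimal cost and requires every optimal gain to stabilize every model. We determine how far this bound can be improved in terms of $d=n+m$. For a fixed type and a fixed admissible minimum episode length, the regret is $\tilde{\mathcal O}(\min\{dT,\ d^2+d\sqrt T\})$. Conversely, for each $\epsilon>0$ and each minimum episode length, there is a type on which this rate is attained within a factor $d^{\epsilon}$, for all large $d$ and all $T\ge d^\epsilon$. In particular, the exponent of $d$ in $d^{3/2}\sqrt T$ cannot be lowered. The examples use nonconvex uncertainty sets and ill-conditioned costs, and all their closed loops are contractions. At $T=d$, each gain that TSDE can sample has regret $\mathcal O(d)$ if held fixed, while TSDE has regret at least $d^{2-\epsilon}$.

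## I. Introduction

Many algorithms learn to control an unknown linear system with quadratic cost at a regret of order $\sqrt T$. Their dependence on the dimension is less well understood, especially when the horizon is not much larger than the number of unknown parameters.

Simchowitz and Foster [3] showed that the optimal regret for long horizons is $\tilde\Theta(m\sqrt{nT})$, under a normalization that makes the optimal average cost at least $n$. Perdomo et al. [4] considered noise of bounded trace and proved a lower bound of order $\min\{T,m\sqrt T\}$. Lower bounds exponential in the dimension are known when no stabilizing gain is available [5] or the Riccati solution is exponentially large [6]. For variants of Thompson sampling with added excitation, [7] gives a frequentist $\tilde{\mathcal O}(\sqrt T)$ bound and [8] a Bayesian $\mathcal O(\sqrt T)$ bound. In linear bandits, Thompson sampling can fail in high dimension when the prior or the noise is misspecified [9].

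This paper concerns the TSDE algorithm of Ouyang, Gagrani and Jain [2], with the minimum episode length introduced by Gagrani et al. [1]. The bound in [1] is $\tilde{\mathcal O}((n+m)\sqrt{nT})$, with constants stated to depend only on the type of the uncertainty set. For $m\approx n$ it appears to match [3]. However, a type bounds the optimal average cost, so the instances of [3] do not share a type. In fact, on a fixed type every constant gain from the uncertainty set has regret $\mathcal O(T)$, and the bound in [1] is weaker than this until $T\approx d^3$.

We show that the bound is nevertheless essentially attained at $T=d$, with an exactly specified prior, once the contraction factor in the type is close enough to one. Successive posterior samples can collect the process noise of many coordinates into the one coordinate that carries the cost. We also prove an upper bound that improves on [1] away from $T=d$ when $n$ is comparable to $d$. Our examples match it within $d^\epsilon$ at every horizon $T\ge d^\epsilon$.

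## II. Model and problem formulation

The model is that of [1]. The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with i.i.d. $w_t\sim\mathcal N(0,I)$. A general noise variance $\sigma_w^2$ only multiplies the regret by $\sigma_w^2$. The per-step cost is $c(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

Write $\theta^\top=[A,B]$ and $z_t^\top=[x_t^\top,u_t^\top]$. We use $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|$ for the Frobenius norm, and $\|x\|_S^2=x^\top Sx$.

For stabilizable $\theta$, let $S=S(\theta)$ be the Riccati solution and $G=G(\theta)$ the optimal gain. Both are continuous in $\theta$, and
$$c(x,u)+\|Ax+Bu\|_S^2=\|x\|_S^2+\|u-Gx\|^2_{R+B^\top SB}.\tag{1}$$
The optimal total cost of the noise-free system started at $x$ is $\|x\|_S^2$. The optimal average cost is $J(\theta)=\operatorname{Tr}S(\theta)$.

With $\theta$ drawn from a prior, the Bayesian regret is $R(T)=\mathbb E[\sum_{t\le T}c(x_t,u_t)-TJ(\theta)]$. Summing (1) gives
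$$R(T)=\sum_{t\le T}\mathbb E\|u_t-Gx_t\|^2_{R+B^\top SB}-\mathbb E\|x_{T+1}\|_S^2.\tag{2}$$

## III. Thompson sampling with dynamic episodes

**Assumption 1.** The prior is the restriction to a compact set $\Omega_1$ of a Gaussian law with mean $\hat\theta_1$ whose columns are independent with covariance $\Sigma_1\succ0$.

### A. The algorithm

Let $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+z_tz_t^\top$. Episode $k$ starts at time $t_k$ and has length $T_k$, where $t_1=1$, $T_0=T_{\min}+1$, and
$$t_{k+1}=\min\bigl\{t>t_k+T_{\min}:\ t-t_k>T_{k-1}\ \text{ or }\ \det\Sigma_t<\tfrac12\det\Sigma_{t_k}\bigr\}.$$
After observing $x_{t_k}$, TSDE draws $\bar\theta_k$ from the posterior. It applies $u_t=G(\bar\theta_k)x_t$ throughout the episode.

We repeatedly use the standard posterior sampling identity [10], [2].

**(PS)** In an expectation involving only one sample and the history before it, including earlier samples, that sample may be replaced by the true parameter.

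### B. The type of the uncertainty set

**Assumption 2** ([1, Definition 1]). The set $\Omega_1$ has type $(M_\theta,M_J,M_S,M_G,\alpha,\delta)$, where $\alpha\ge1$ and $0<\delta<1$. That is, for all $\theta,\phi\in\Omega_1$ and $t\ge1$,
$$\|\theta\|\le M_\theta,\quad \operatorname{Tr}S(\theta)\le M_J,\quad \|S(\theta)\|\le M_S,\quad \|[I,G(\theta)^\top]\|\le M_G,$$
$$\|(A_\theta+B_\theta G(\phi))^t\|\le\alpha\delta^t.$$

The minimum episode length is *admissible* if $T_{\min}\ge T^*_{\min}:=\lceil\log\alpha/\log(1/\delta)\rceil$.

We call an instance *$\delta$-standard* if it satisfies both assumptions with $\hat\theta_1=0$, $\Sigma_1=I$ and type $(2,3,2,2,1,\delta)$. All its closed loops have norm at most $\delta$. Thus every $T_{\min}\ge0$ is admissible, and the stronger assumption of [2] also holds.

### C. Regret bounds

**Theorem 1.** *For every $\epsilon\in(0,1)$ and integer $T_{\min}\ge0$, there are $\delta<1$ and $d_0$ with the following property. For all $d\ge d_0$ and $T\ge d^\epsilon$, there is a $\delta$-standard instance with $n+m\le d$ on which TSDE has*
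$$R(T)\ge d^{-\epsilon}\min\{dT,\ d^2+d\sqrt T\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, with $T_{\min}\ge T^*_{\min}$ and $d=n+m$, TSDE has*
$$R(T)\le\tilde{\mathcal O}\bigl(\min\{nT,\ d^2+d\sqrt T\}\bigr).$$
*Here $\tilde{\mathcal O}$ hides a constant depending only on the type and $T_{\min}$, and a universal power of $\Lambda:=\log(3dT(1+\|\Sigma_1\|))$.*

**Remark 1.** The proof in [1] uses moments of $\max_t\|x_t\|$, which grow with $n$, so it does not by itself give dimension-free constants. Theorem 2 supplies them up to logarithms, since $\min\{nT,d^2\}\le d\sqrt{nT}$. Theorem 1 at $T=d$ shows that no bound $\tilde{\mathcal O}(d^{3/2-\epsilon}\sqrt T)$ holds for all types.

**Remark 2.** Suppose that one gain $G(\phi)$, $\phi\in\Omega_1$, is used forever. The state covariance is at most $\alpha^2(1-\delta^2)^{-1}I$, and $Q+G(\phi)^\top RG(\phi)\preceq S(\phi)$. The expected total cost is therefore at most $M_J\alpha^2T/(1-\delta^2)$. For $d^\epsilon\le T\le d$, TSDE can thus be worse than *every* gain it samples by a factor of order $d^{1-\epsilon}$.

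## IV. Regret analysis

Let $L=T_{\min}+1$. Theorem 1 follows from two families of instances.

**Lemma 1.**

1. *Let $\kappa>1$ and $\epsilon_1\in(0,1)$. There are $\delta<1$ and $c,C>0$, depending on $\kappa,\epsilon_1,L$, with the following property. For every large power of two $N$, some $\delta$-standard instance with $n+m\le CN^\kappa$ has $R(T)\ge cN^{1+\kappa-\epsilon_1}$ for all $T>3LN$.*
2. *For every $m$ and $T\ge\max\{2,m^2\}$, some $\frac12$-standard instance with one state and $m$ inputs has $R(T)\ge cm\sqrt T-2$, where $c>0$ is universal.*

*Proof of Theorem 1.* For $T\ge d^2$, apply part 2 with $m=d-1$.

For $T<d^2$, it suffices to obtain $R(T)\ge2d^{1-\epsilon}\min\{T,d\}$. Put $\epsilon_1=\epsilon/8$ and write $\min\{T,d\}=d^\tau$. Choose $1/\kappa\in[\tau-2\epsilon_1,\tau-\epsilon_1]$ to be a multiple of $\epsilon_1$. Only finitely many $\kappa$ occur, so common constants $\delta\ge\frac12$, $c$ and $C$ can be used. Let $N$ be the largest power of two with $CN^\kappa\le d$. For large $d$ we have $3LN<T$, and part 1 gives $R(T)\ge c'd^{1+\tau-3\epsilon_1}\ge2d^{1+\tau-\epsilon}$. ∎

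### A. An auxiliary system

The idea behind part 1 is as follows. Suppose we observe $o=a\psi+w$, where $\psi\in\mathbb R^p$ is an unknown unit vector and $1\ll a\ll\sqrt p$. Then $\psi^\top o\approx a$, and by (PS) each posterior sample also has $\bar\psi^\top o\approx a$. Yet two samples are nearly orthogonal. Projecting $o$ on their normalized sum returns $\sqrt2\,a$, with the extra energy taken from the noise.

Repeated use would reveal $\psi$, so we move the amplified pulse to a fresh unknown vector at each step. The pulse also reveals a sequence of "clock" parameters. These let the sampled gains locate the pulse and route it to one fixed coordinate.

*Dynamics.* One step of the auxiliary system will represent one episode of length $L$. Its state is a $\nu\times L$ matrix $X_k$ and its unknown parameter is $\omega$. For some $\delta_0\in(0,1)$,
$$Y_{k+1}=\delta_0\bigl[\Phi^{\rm p}(\omega)+\Phi^{\rm c}(\bar\omega_k)\bigr]X_k+W_k',\qquad X_{k+1}=\delta_0^{L-1}Y_{k+1}+W_k''.\tag{3}$$
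Here $\bar\omega_k$ is drawn from the posterior given $\mathcal H_k=(X_{1:k},Y_{2:k},\bar\omega_{1:k-1})$.

Let $v_l=\sum_{i=0}^{l-2}\delta_0^{2i}$. The entries of $W_k'$, of $W''_k$ and of column $l$ of $X_1$ are independent centered Gaussians, with variances $1$, $v_L$ and $v_l$ respectively. With $\rho=\delta_0^L$, each step multiplies $X_k$ by $\rho(\Phi^{\rm p}+\Phi^{\rm c})$ and adds noise with entry variance in $[1,L]$. For $L=1$ we simply have $X_{k+1}=Y_{k+1}$ and $X_1=0$.

*Constants.* Let $\lambda=(\kappa-1)/8$. Decreasing $\epsilon_1$ if necessary, assume $\epsilon_1\le\lambda$. Define
$$b_j=j^\lambda,\qquad a_j=\sqrt j\,b_j^4=j^{\kappa/2},\qquad q_j=\lceil b_j^4\rceil,\qquad\gamma_j=\frac1{\sqrt j\,b_j}.$$
Make the following choices in order, independently of $N$:

- $D=\lceil\kappa/\lambda\rceil$, so that $b_j^D\ge a_j^2$;
- an integer $\ell\ge100$ with $1-2/\ell\ge2^{-\epsilon_1/4}$, and $P=3+2D+2\ell$;
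- $\delta_0<1$ with $\rho^P\ge\max\{0.98,\,2^{-\epsilon_1/4}\}$;
- a sufficiently large power of two $j_0$.

Write $N=2^h$. The integers in $[j_0,4N)$ are called *slots*. They are partitioned into *groups* $\mathcal G=[2^i,2^{i+1})$.

*Prior.* The parameter $\omega$ has the following independent components.

- Each group has a uniformly distributed $p\times2^i$ matrix $\Psi$ with orthonormal columns $\psi_j$, $j\in\mathcal G$, where $p=2000\lceil a_{2^{i+1}}^2\rceil$.
- Each slot has a *clock* $s_j$, uniform on $\{\pm q_j^{-1/2}\}^{q_j}$.

Bars denote the corresponding components of a sample.

*Maps.* We specify $\Phi^{\rm p}+\Phi^{\rm c}$ through maps between blocks of rows, called registers. Each elementary map takes one step and has its own target rows. The *pulse register* $f$ has one row $f(j)$ per slot. The *depth* of any other register is its number of steps from $f$.

1. **Sensors.** Each group has a register $o$ that receives $0.98\,\Psi f(\mathcal G)$. Each slot has a register that receives $\gamma_js_jf(j)$ and is read by no map. These maps form $\Phi^{\rm p}$. All remaining maps belong to $\Phi^{\rm c}$.

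2. **Amplifiers.** Each register $o$ is followed by the two steps
$$o\mapsto(o',o'')=\bigl(\bar\Psi^\top o,\ (I-\bar\Psi\bar\Psi^\top)o\bigr),\qquad(o',o'')\mapsto(o'+\bar\Psi^\top o'')/\sqrt2.$$

3. **Probes.** A probe of clock $i$ acts on one row by the two steps $v\mapsto\bar s_iv$ and $V\mapsto\bar s_i^\top V$. Started at time $k$, it multiplies the row by $\chi_{i,k}=\bar s_{i,k+1}^\top\bar s_{i,k}$. A probe *with threshold $j$*, whose input is at depth $l$, uses clock $j+l-1$.

4. **Switches.** A switch with threshold $j$ maps two rows to one in $2\ell$ steps. It performs $\ell$ rounds and then keeps the first row. Each round rotates the pair by $\pi/(2\ell)$ and applies a probe with threshold $j$ to the second row, while copying the first. The rotation is merged into the first step of the probe.

5. **Gates.** If $j+P$ is a slot, row $j$ of the amplifier output passes through $D$ probes with threshold $j$. It then becomes the first input of a switch with threshold $j+1$, whose second input is zero. The output is written to $f(j+P)$. The loop from $f$ to $f$ takes $P$ steps.

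6. **Readout.** The rows $0.1f(j)$, $N\le j<2N$, are the leaves, in order, of a complete binary tree of switches. The factor $0.1$ is merged into the first step. At each node, the first input is the left child and the threshold is the smallest slot under the right child. The root is a row $e^\top X$ at depth $2\ell h$.

Outside $f$, these maps are contractions acting on disjoint sets of rows. The register $f$ feeds three families of maps, whose squared norms sum to at most $0.98^2+\gamma_{j_0}^2+0.1^2\le1$. Hence
$$\|\Phi^{\rm p}(\omega)+\Phi^{\rm c}(\omega')\|\le1\quad\text{for all }\omega,\omega'.\tag{4}$$
The two summands occupy disjoint rows, so each has norm at most one. Counting rows gives $N^\kappa\le\nu\le CN^\kappa$.

The switch is adapted from the interaction-free measurement scheme of Kwiat et al. [11]. Apart from noise and powers of $\rho$, it multiplies its input pair by a row vector $(r_1,r_2)$ of norm at most one. If all its probes return $1$, the rotations add up to $\pi/2$, and
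$$(r_1,r_2)=(0,\pm1).\tag{5}$$
If all return values of magnitude at most $1/(2\ell^2)$, comparison with the case where all return zero gives
$$r_1\ge\cos^\ell\frac{\pi}{2\ell}-\frac1{2\ell}\ge1-\frac2\ell.\tag{6}$$

*Input-output relations.* For each group and $k\ge1$, let
$$\Xi_k=\bar\Psi_{k+1}\bar\Psi_{k+1}^\top o_{k+1},\qquad Z_k=\tfrac1{\sqrt2}\bigl(\bar\Psi_{k+1}^\top o_{k+1}+\bar\Psi_{k+2}^\top o_{k+1}-\bar\Psi_{k+2}^\top\Xi_k\bigr).$$
This is the result of applying the two amplifier maps to $o_{k+1}$, so $|Z_k|\le|o_{k+1}|$. Composing the remaining maps gives
$$f_{k+P}(j+P)=\rho^{P-1}\Gamma_{k,j}Z_k(j)+\tilde w_{k+P}(j+P),\tag{7}$$
$$e^\top X_{k+2\ell h}=0.1\,\rho^{2\ell h}\sum_{N\le j<2N}\Gamma'_{k,j}f_k(j)+\tilde w'_k.\tag{8}$$
Here $\Gamma_{k,j}$ is the scalar factor of the gate, and $\sum_j(\Gamma'_{k,j})^2\le1$. The term $\tilde w$ collects the noise added downstream of $o$, and $\tilde w'$ collects the noise added in the tree. If $k\le P$ or $j<j_0+P$, then $f_k(j)$ consists only of such noise and of entries propagated from $X_1$. In that case we set $\tilde w_k(j)=f_k(j)$.

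### B. Preliminary results

The first result says that a weakly excited parameter cannot be guessed.

**Lemma 2.** *Let $(\xi,\gamma,q)$ be either $(s_j,\gamma_j,q_j)$ or $(\psi_j,1,p-|\mathcal G|+1)$. For any vector $v$ determined by $(\mathcal H_k,\bar\omega_k)$ and any $\eta,E>0$,*
$$\mathbb P\Bigl(|\xi^\top v|>\eta\|v\|,\ \ \gamma^2\sum_{r<k}|f_r(j)|^2\le E\Bigr)\le\sqrt2\,e^{E/2-q\eta^2/4}.$$

The proof is in Appendix A. Put $\beta=0.98\rho$.

**Lemma 3.** *With probability bounded below by a positive constant independent of large $N$, the following hold for every slot $j$, with group $\mathcal G$, and every $k\le4j$.*

- *(G1) If $k=j<j_0+P$, then $|f_j(j)|\ge a_j$. Otherwise $|\tilde w_k(j)|\le b_j/2$.*
- *(G2) The sensor of $\mathcal G$ satisfies $|o_k|\le a_j^2$.*
- *(G3) $|\bar\Psi_{j+i}^\top o_{j+1}-\beta f_j(\mathcal G)|\le\sqrt j\,b_j$ for $i=1,2$.*
- *(G4) If $\sum_{r\le j+1}|f_r(j)|^2\le5a_j^2$, then $|\bar\psi_{j,j+2}^\top\Xi_j|\le0.1|\Xi_j|$.*
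- *(G5) If $k\le j$ and $|f_r(j)|\le b_j$ for all $r<k$, then $|\chi_{j,k}|\le1/b_j$.*
- *(G6) If $k>j$ and $|f_j(j)|\ge a_j$, then $\chi_{j,k}=1$.*
- *(G7) If $N\le j<2N$, then $|\tilde w'_j|\le b_j$.*

The proof is in Appendix B.

**Lemma 4.** *On the event of Lemma 3, for large $N$,*
$$\sum_{k\le3N}|e^\top X_k|^2\ge N^{1+\kappa-\epsilon_1}/400.$$

*Proof.* We first prove, by induction on time, that every slot satisfies
$$|f_j(j)|\ge a_j,\qquad|f_k(j)|\le b_j\quad\text{for }k\le2j,\ k\ne j.\tag{9}$$
Property (G1) covers the first $P$ times and the first $P$ slots. Consider $f_{k+P}(j+P)$ with $k\ge1$ and $k+P\le2(j+P)$, and assume (9) at all earlier times.

A probe with threshold $j'$ at depth $l$ multiplies the data that left $f$ at time $k$ by $\chi_{j'+l-1,k+l}$. The probes in gate $j$ use clocks in $[j,j+P)$ and start before time $k+P\le4j$. By (G5), (G6) and the induction hypothesis, each returns $1$ if $k\ge j'$. Otherwise it returns a value of magnitude at most $1/b_j\le1/(2\ell^2)$. Thus (5) and (6) give
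$$|\Gamma_{k,j}|\le a_j^{-2}\ \ (k<j),\qquad\Gamma_{j,j}\ge0.98,\qquad\Gamma_{k,j}=0\ \ (k>j).$$
For $k\ne j$, equation (7) with (G1) and (G2) yields $|f_{k+P}(j+P)|\le1+b_{j+P}/2\le b_{j+P}$.

Now let $k=j$ and $\hat a=|f_j(j)|\ge a_j$. Below, $o(1)$ tends to zero as $j_0\to\infty$, uniformly in $j$ and $N$. By the induction hypothesis, $|f_j(\mathcal G)|\le\hat a+\sqrt j\,b_{2j}=(1+o(1))\hat a$. Property (G3) then gives
$$|\Xi_j|\le(1+o(1))\beta\hat a,\qquad\sqrt2\,|Z_j(j)|\ge(2-o(1))\beta\hat a-|\bar\psi_{j,j+2}^\top\Xi_j|.$$
There are two cases.

- If $\hat a>2a_j$, the last expression is at least $(1-o(1))\beta\hat a\ge(2-o(1))\beta a_j$.
- If $\hat a\le2a_j$, then $\sum_{r\le j+1}|f_r(j)|^2\le4a_j^2+jb_j^2\le5a_j^2$. By (G4), the expression is at least $(1.9-o(1))\beta a_j$.

In both cases, (7) gives
$$|f_{j+P}(j+P)|\ge\bigl(0.98^3\cdot1.9/\sqrt2-o(1)\bigr)a_j\ge1.2\,a_j\ge a_{j+P}.$$
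This proves (9).

Finally, let $N\le k<2N$. The probes in (8) use clocks in $[N,3N)$ at times below $3N$, so they behave as described above. At a node with leaf $k$ under its left child, $k$ is below the threshold and (6) applies. At a node with leaf $k$ under its right child, (5) applies. Therefore
$$|\Gamma'_{k,k}|\ge(1-2/\ell)^h\ge N^{-\epsilon_1/4}.$$
By Cauchy–Schwarz, the other leaves contribute at most $\sqrt N\,b_{2N}$ to the sum in (8). This is negligible compared with $a_NN^{-\epsilon_1/4}$. Since $\rho^{2\ell h}\ge N^{-\epsilon_1/4}$, (G7) gives $|e^\top X_{k+2\ell h}|\ge a_NN^{-\epsilon_1/2}/20$. Squaring and summing over $k$ completes the proof. ∎

To transfer this result to TSDE, we need a continuity property. Given a law $\Pi$ on pairs $(\theta,G)$, the *periodic sampler* draws a pair from the posterior at times $1,L+1,2L+1,\dots$ and applies its gain. The gain in a pair need not be optimal for its model.

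**Lemma 5.** *Suppose that $\Pi_i\to\Pi$ weakly, with supports in a common compact set. Then, over any fixed horizon, the laws of the state trajectory under the periodic sampler converge in total variation.*

The proof is in Appendix C.

### C. Proof of Lemma 1

**1) Proof of part 1.** We embed the auxiliary system in a linear-quadratic problem in four steps.

*Step 1: The system.* The state is $x=(x^1,\dots,x^L,y,g)$, with $x^i\in\mathbb R^\nu$, $y\in\mathbb R$ and $g\in\mathbb R^{2\nu}$. The input is $u=(u^{\rm a},u^{\rm b})\in\mathbb R^\nu\times\mathbb R^\nu$. Thus $m=2\nu$ and $n=(L+2)\nu+1$.

Let $\iota$ be uniform on $\{1,\dots,\nu\}$ and independent of $\omega$, and let $\mathbf e_\iota$ be the corresponding basis vector. Put $\delta_1^2=(1-\delta_0^2)/2$ and
$$G_0(\omega,\iota)x=\bigl(\delta_0\Phi^{\rm c}(\omega)x^L,\ -\delta_1\mathbf e_\iota\,e^\top x^L\bigr).$$
For $\zeta\ge0$, define $\theta_\zeta(\omega,\iota)$ by the following equations, with the noise omitted:
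$$x^1_{t+1}=\delta_0\Phi^{\rm p}(\omega)x^L_t+u^{\rm a}_t,\qquad x^{i+1}_{t+1}=\delta_0x^i_t\quad(i<L),$$
$$y_{t+1}=\delta_1e^\top x^L_t+u^{\rm b}_t(\iota),\qquad g_{t+1}=\zeta\bigl(u_t-G_0(\omega,\iota)x_t\bigr).$$
For $\zeta>0$, use the positive definite cost
$$c(x,u)=y^2+\|g\|^2/m+\zeta^4\bigl(\|x^{1:L}\|^2+\|u\|^2\bigr).$$

Without noise, $G_0$ makes $y$ and $g$ vanish after one step and contracts $x^{1:L}$, by (4). Its total cost from $x$ is at most $y^2+\|g\|^2/m+C\zeta^4\|x\|^2$. On the other hand, a first input $u$ forces a total cost of at least $y^2+\|g\|^2/m+\zeta^2\|u-G_0x\|^2/m$. Hence, for fixed $N$ and uniformly in $(\omega,\iota)$,
$$S(\theta_\zeta)\to\operatorname{diag}(0,1,I/m),\qquad G(\theta_\zeta)\to G_0\qquad\text{as }\zeta\to0.\tag{10}$$

In the limit, $\|\theta_0\|\le\sqrt2$ and $\|G_0\|\le1$. Every limiting plant combined with every limiting gain has closed-loop norm at most $(\delta_0^2+\delta_1^2)^{1/2}<1$. Fix $\delta$ strictly between this number and one.

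*Step 2: The limiting sampler.* Let $\Pi$ be the law of $(\theta_0,G_0)$, and let $T'=3LN$. The likelihood factors into a function of $\omega$ and a function of $\iota$, so the periodic sampler draws them independently. Let $X_k$ have columns $x^L_t$, and let $Y_{k+1}$ have columns $x^1_{t+1}$, for $(k-1)L<t\le kL$. These matrices follow (3), with the same posterior for $\omega$.

Couple this system with one in which the term $u^{\rm b}_t(\iota)$ is deleted and the sampling rule is unchanged. In the latter, the samples are independent of $\iota$. The two systems agree until a sample equals $\iota$. Thus the probability that this happens in the first $3N$ episodes is at most $3N/\nu$, which tends to zero.

If it does not happen, $y_{t+1}$ equals $\delta_1e^\top x^L_t$ plus noise for all $t\le T'$. The squared noise has total mean $T'=o(N^{1+\kappa-\epsilon_1})$. By Lemmas 3 and 4, there is $c>0$ such that, for large $N$,
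$$\mathbb P\Bigl(\sum_{t\le T'+1}y_t^2\ge cN^{1+\kappa-\epsilon_1}\Bigr)\ge c.\tag{11}$$

*Step 3: A truncated Gaussian prior.* Keep $N$ fixed. Let $\zeta\to0$ while approximating the law of $(\omega,\iota)$ weakly by finitely supported laws. Replace each resulting atom of $\theta_\zeta$ by a small closed ball centered at it. Choose the balls disjoint, with standard Gaussian measures proportional to the weights of the atoms, and let $\Omega_1$ be their union.

By (10) and the continuity of $S$ and $G$, the radii can be taken so small that these instances are eventually $\delta$-standard and the laws of $(\theta,G(\theta))$ converge to $\Pi$. By Lemma 5, one of them satisfies (11) under the periodic sampler, with probability $c/2$ in place of $c$. Fix that instance.

*Step 4: The episodes of TSDE.* Since $\Sigma_1=I$,
$$z_t^\top\Sigma_tz_t\ge\operatorname{dist}\bigl(z_t,\operatorname{span}\{z_s\}_{s<t}\bigr)^2\ge\operatorname{dist}\bigl(x_t,\operatorname{span}\{x_s\}_{s<t}\bigr)^2.$$
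For $2\le t\le T'$, the state $x_t$ has fresh unit Gaussian noise in at least $n-T'$ directions orthogonal to the latter span. The distance therefore exceeds one, except with probability at most $0.7^{\,n-T'}$. So, with probability tending to one,
$$\det\Sigma_t/\det\Sigma_{t+1}=1+z_t^\top\Sigma_tz_t>2\qquad\text{for all }2\le t\le T'.$$

On this event TSDE resamples every $L$ steps. The only exception is that, for $L=1$, it keeps its first sample at time $2$. This does not change the law of the trajectory, because $z_1=0$ and the posterior at time $2$ is the prior.

Consequently TSDE satisfies (11) with probability at least $c/4$. As $J\le3$, we obtain $R(T'+1)\ge c'N^{1+\kappa-\epsilon_1}$. For any $T>T'$, (2) and $\|x_{t+1}\|\le\delta\|x_t\|+\|w_t\|$ give
$$R(T)\ge R(T'+1)-2n/(1-\delta)^2.$$
Since $n=\mathcal O(N^\kappa)$ and $\epsilon_1<1$, part 1 follows.

**2) Proof of part 2.** This is a short version, for TSDE, of the hypercube argument in [3], [4]. Take $Q=1$, $R=I$, $\eta=T^{-1/4}/4$, and
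$$\Omega_1=\{(A,B):\ 1/5\le A\le1/4,\ \ \eta\le|B_i|\le2\eta\ \text{ for all }i\}.$$
Then $\|B\|^2\le1/4$ and $1\le S\le16/15$. The optimal gain is $G=-rB^\top$ with $r=AS/(1+S\|B\|^2)\in[0.16,0.27]$. The instance is therefore $\frac12$-standard. For every true parameter, $\mathbb Ex_t^2\le4/3$ and $|u_t(i)|\le\eta|x_t|$.

The prior is invariant under changing the sign of $B_i$. The Kullback–Leibler divergence between the two corresponding laws of the history, including the samples, is at most
$$\tfrac12\sum_{t\le T}\mathbb E(2B_iu_t(i))^2\le\tfrac{32}3\eta^4T=\tfrac1{24}.$$
By Pinsker's inequality, the sample in use at time $t$ has the wrong sign in coordinate $i$ with probability at least $0.42$. For $t\ge2$, we also have $\mathbb P(|x_t|\le1/4)\le0.2$. Hence $|u_t(i)-G_ix_t|\ge0.08\eta$ with probability at least $0.2$. Summing over $i$ and $t$ in (2) proves part 2. ∎

### D. Proof of Theorem 2

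Here $C$ depends only on the type and $T_{\min}$. Let $K$ be the number of episodes that start by time $T$, and truncate the last one by setting $t_{K+1}=T+1$. Write
$$\bar S_k=S(\bar\theta_k),\quad H_k=A+BG(\bar\theta_k),\quad\bar H_k=\bar A_k+\bar B_kG(\bar\theta_k),\quad V_t=I+\sum_{s<t}z_sz_s^\top.$$

The transition matrix of each complete episode has norm at most $\alpha\delta^{T_{\min}+1}\le\delta$. As shown in [1, Appendix B], this gives
$$\max_{t\le T+1}\|x_t\|\le C\max_{t\le T}\|w_t\|.\tag{12}$$
Since $c(x_t,u_t)\le M_S\|x_t\|^2$, we get $R(T)\le\tilde{\mathcal O}(nT)$.

For the other bound, apply (1) to the sampled model and telescope within each episode, as in [1], [2]. This gives $R(T)\le R_0+R_1+R_2$, where
$$R_0=\mathbb E\sum_{k\le K}T_k\bigl(J(\bar\theta_k)-J(\theta)\bigr),\qquad R_1=\mathbb EU,\quad U=\sum_{k\le K}\|x_{t_k}\|^2_{\bar S_k},$$
$$R_2=\mathbb E\sum_{k\le K}\ \sum_{t_k\le t<t_{k+1}}\bigl(\|H_kx_t\|^2_{\bar S_k}-\|\bar H_kx_t\|^2_{\bar S_k}\bigr).$$

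**Lemma 6.** *With probability at least $1-(dT)^{-4}$, the following hold.*

- *(E1) For each interval $\mathcal I\subseteq[1,T]$, the matrix with columns $(w_t)_{t\in\mathcal I}$ has squared operator norm at most $C(n+|\mathcal I|+\Lambda)$.*
- *(E2) For $k\le K$, $\|V_{t_k}^{1/2}(\theta-\bar\theta_k)\|^2\le C(n+\Lambda+\log\det V_{t_k})$.*
- *(E3) For $k\le K$ and $t_k<t\le T+1$,*
$$\Bigl\|\sum_{s=t_k}^{t-1}H_k^{t-1-s}w_s\Bigr\|^2_{S(\theta)}+\Bigl\|\sum_{s=t_k}^{t-1}\bar H_k^{t-1-s}w_s\Bigr\|^2_{\bar S_k}\le C\Lambda.$$

The proof is in Appendix D. By (12), each sum whose expectation we take is at most $CT(1+\max_t\|w_t\|^2)$ in magnitude. By Cauchy–Schwarz, the complement of the event in Lemma 6 contributes $\mathcal O(1)$. We work on that event, where $\|z_t\|^2\le C(n+\Lambda)$ and hence
$$\log\det V_{T+1}+\log(\det\Sigma_1/\det\Sigma_{T+1})\le Cd\Lambda.\tag{13}$$

Split the sequence of episodes after each one that meets the determinant criterion. By (13), this gives $M\le Cd\Lambda$ runs. Within a run, the lengths of all but the last episode strictly increase. Thus $K\le M+\sqrt{2MT}$, and for any integer $\tau\ge1$ at most $M\tau$ episodes are shorter than $\tau$. Moreover, $T_k\le T_{k-1}+1$ implies $T_k\le T_0+\sqrt{2T}$. Fix $\tau\le C\Lambda$ with $\delta^{2\tau}(n+\Lambda)\le1$.

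**1) Bound on $R_0$.** By $T_k\le T_{k-1}+1$ and (PS),
$$\mathbb E\sum_kT_kJ(\bar\theta_k)\le\mathbb E\sum_k(T_{k-1}+1)J(\theta).$$
Hence $R_0\le M_J(T_0+\mathbb EK)\le\tilde{\mathcal O}(d+\sqrt{dT})$.

**2) Bound on $R_1$.** By (PS), $R_1=\mathbb E\sum_k\|x_{t_k}\|^2_{S(\theta)}$. If the preceding episode has length at least $\tau$, then (E3) and the choice of $\tau$ bound the summand by $C\Lambda$. Each of the at most $M\tau$ other nonzero summands is at most $C(n+\Lambda)$. Hence $R_1\le\tilde{\mathcal O}(d^2+\sqrt{dT})$.

**3) Bound on $R_2$.** Call episode $k$ *regular* if $\det V_{t_{k+1}}\le2\det V_{t_k}$. By (13), at most $Cd\Lambda$ episodes are irregular.

Let $\mathbf X_k$ and $\mathbf W_k$ have the states and noises of episode $k$ as columns. Then $\mathbf X_k$ is the free response plus a sum of column shifts of $H_k^i\mathbf W_k$, $i\ge0$. Therefore $\|\mathbf X_k\|\le C(\|x_{t_k}\|+\|\mathbf W_k\|)$. By (E1), an episode contributes at most $M_J\|H_k\mathbf X_k\|^2\le C(n+\sqrt T+\Lambda)$. The irregular episodes together contribute $\tilde{\mathcal O}(d^2+d\sqrt T)$.

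In a regular episode, the matrix $V_{t_k}^{-1/2}(V_{t_{k+1}}-V_{t_k})V_{t_k}^{-1/2}$ has eigenvalues in $[0,1]$. Its trace, $\sum_tz_t^\top V_{t_k}^{-1}z_t$, is thus at most $2\log(\det V_{t_{k+1}}/\det V_{t_k})$. Put $\Delta_t=(\theta-\bar\theta_k)^\top z_t$. By (E2) and (13),
$$\sum_{t\ \text{regular}}\|\Delta_t\|^2\le Cd^2\Lambda^2.\tag{14}$$

Next, write
$$x_t=\bar H_k^{t-t_k}x_{t_k}+\sum_{s=t_k}^{t-1}\bar H_k^{t-1-s}(\Delta_s+w_s).$$
Equation (1) gives $\bar H_k^\top\bar S_k\bar H_k\preceq\bar S_k$. So the squared $\bar S_k$-norms of the first term sum, over an episode, to at most $\tau\|x_{t_k}\|^2_{\bar S_k}+C$. Young's convolution inequality and (14) control the terms in $\Delta_s$, and (E3) controls the terms in $w_s$. Therefore
$$\sum_{t\ \text{regular}}\|x_t\|^2_{\bar S_k}\le\tilde{\mathcal O}(U+d^2+T).\tag{15}$$

The summand of $R_2$ is at most $M_S\|\Delta_t\|^2+2\sqrt{M_S}\,\|\Delta_t\|\,\|x_t\|_{\bar S_k}$. By (14), (15), Cauchy–Schwarz and Jensen's inequality, the regular episodes contribute at most
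$$\tilde{\mathcal O}\bigl(d^2+d\sqrt{R_1+d^2+T}\bigr)=\tilde{\mathcal O}(d^2+d\sqrt T).$$
Adding the three bounds proves the theorem. ∎

## V. Discussion and conclusion

Theorems 1 and 2 give three regimes for the worst-case regret of TSDE over $\delta$-standard instances of dimension at most $d$. The middle column below is accurate up to logarithms and a factor $d^\epsilon$, for large $d$ and for $\delta$ close enough to one in terms of $\epsilon$ and $T_{\min}$.

| Horizon | Worst-case regret of TSDE | Any fixed gain from $\Omega_1$ |
|---|---|---|
| $d^\epsilon\le T\le d$ | $dT$ | $\mathcal O(T)$ |
| $d\le T\le d^2$ | $d^2$ | $\mathcal O(T)$ |
| $T\ge d^2$ | $d\sqrt T$ | $\mathcal O(T)$ |

The rate $d^{3/2}\sqrt T$ of [1] is the geometric mean of $dT$ and $d^2$, and it touches this profile at $T=d$.

The stability assumption and the minimum episode length keep $\|x_t\|^2$ of order $n$, up to logarithms. They do not control the direction of $x_t$. Under a fixed gain, no direction carries more than a constant variance. Gains sampled from the posterior depend on the recent noise, and they can move almost all of its energy, on a polynomial scale, into one direction. No fixed minimum episode length prevents this for all types.

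The examples for $T<d^2$ are worst-case constructions. Their uncertainty sets are finite unions of small balls, their cost matrices are ill-conditioned, and the pulse starts with a small probability that does not depend on $d$. We do not know whether the same rates occur for convex uncertainty sets. We also leave open the exact exponent for a given $\delta$ and the separate dependence on $n$ and $m$.

## Appendix A. Proof of Lemma 2

The vector $\xi$ enters the true dynamics through one term in the mean of $Y_{r+1}$, of norm at most $\gamma|f_r(j)|$. Let $\mathbb P_0$ be the law obtained by deleting this term, while keeping the prior and the rule that maps histories to samples.

Under $\mathbb P_0$, the vectors $\xi$ and $v$ are conditionally independent given the other columns and clocks in $\omega$. Under this conditioning, $\xi$ is a normalized sign vector in dimension $q$, or is uniform on the unit sphere of a $q$-dimensional subspace. Hoeffding's inequality or the spherical cap bound gives
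$$\mathbb P_0(|\xi^\top v|>\eta\|v\|)\le2e^{-q\eta^2/2}.$$

On $(\omega,\mathcal H_k,\bar\omega_k)$, the likelihood ratio is $d\mathbb P/d\mathbb P_0=e^{\mathsf M-\mathsf V/2}$. Here $\mathsf M$ is a sum of conditionally centered Gaussian increments under $\mathbb P_0$, with total conditional variance $\mathsf V\le\gamma^2\sum_{r<k}|f_r(j)|^2$. Since $\mathbb E_0e^{2\mathsf M-2\mathsf V}=1$,
$$\mathbb E_0\bigl[(d\mathbb P/d\mathbb P_0)^2\,\mathbf 1\{\mathsf V\le E\}\bigr]\le e^E.$$
The lemma follows by Cauchy–Schwarz. ∎

## Appendix B. Proof of Lemma 3

No map writes to $f(j)$ for $j_0\le j<j_0+P$, so these rows are pure noise. With a positive probability independent of $N$, they all satisfy $a_j\le|f_j(j)|\le2a_j$. Condition on any values of the corresponding rows of $W'_{j-1}$ and $W''_{j-1}$ in this event. These are not sensor rows, and they are independent of $\omega$ and all other noise. The posterior formula, (PS) and Lemma 2 therefore remain valid.

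We show that the conditional probability of any failure for slot $j$ is at most $j^Ce^{-cb_j^2}$, with $c,C>0$ independent of $j_0$ and $N$. These bounds sum to at most $1/2$ when $j_0$ is large.

*(G1) and (G7).* The posterior depends only on past values of $f$ and on the sensor rows of $Y$. The noises collected in $\tilde w_k(j)$ do not reach $f$ before time $k$, and those in $\tilde w'_j$ never do. They are thus independent of the samples that multiply them. Given these samples, the entries of $\tilde w_k(j)$ and $\tilde w'_j$ are centered Gaussians, with variances at most $PL$ and $2\ell hL$. The first variance is constant, and the Gaussian tail bound applies. The second is $\mathcal O(\log N)$, so we treat (G7) separately: its total failure probability is at most $CN\exp(-cb_N^2/\log N)$, which is below $1/4$ for large $N$.

*(G2).* Consider the pulse rows, sensors, amplifiers and internal gate registers of all groups up to and including $\mathcal G$. They receive input only from one another and have $\mathcal O(a_j^2)$ rows. Except with probability $4je^{-a_j^2}$, their initial state and each of their noise terms before time $4j$ have norm at most $Ca_j$. This includes the conditioned rows. By (4), their state has norm at most $Ca_j/(1-\rho)\le a_j^2$.

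*(G3).* By (PS), we may replace $\bar\Psi_{j+i}$ by $\Psi$. Since $\Psi^\top\Psi=I$, the matrix $\Psi^\top o_{j+1}-\beta f_j(\mathcal G)$ has at most $jL$ entries, each a centered Gaussian of variance at most $L$. The Gaussian tail bound applies.

*(G4).* The hypothesis and $\Xi_j$ are determined by $\mathcal H_{j+2}$. By (PS), we may replace $\bar\psi_{j,j+2}$ by $\psi_j$. Apply Lemma 2 to each column of $\Xi_j$, with $\eta=0.1$, $E=5a_j^2$ and $q\ge1999a_j^2$. The failure probability is at most $\sqrt2Le^{-2a_j^2}$.

*(G5).* By (PS), we may replace $\bar s_{j,k+1}$ by $s_j$. Apply Lemma 2 with $v=\bar s_{j,k}$, $\eta=1/b_j$ and $E=1$. The failure probability is at most $\sqrt2e^{1/2-b_j^2/4}$.

*(G6).* The rows of $Y_{j+1}$ belonging to clock $j$ equal $\delta_0\gamma_js_jf_j(j)$ plus standard Gaussian noise. Multiplying by $f_j(j)^\top$ and taking normalized signs gives an estimate $\hat s$ determined by $\mathcal H_{j+1}$. It satisfies
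$$\mathbb P\bigl(\hat s\ne s_j,\ |f_j(j)|\ge a_j\bigr)\le q_j\exp\Bigl(-\frac{\delta_0^2\gamma_j^2a_j^2}{2q_j}\Bigr)\le q_je^{-b_j^2/5}.$$
By (PS), the same bound holds with $\bar s_{j,k}$ in place of $s_j$ for every $k>j$. If two consecutive samples equal $\hat s$, their inner product is one. ∎

## Appendix C. Proof of Lemma 5

Fix a trajectory $x_{1:T+1}$, and let $t_1,\dots,t_K$ be the sampling times. The sampled gains determine the vectors $z_s$. With $\varphi$ the standard Gaussian density, put $\mathcal L_t(\theta)=\prod_{s<t}\varphi(x_{s+1}-\theta^\top z_s)$. The density of the trajectory is
$$\int\mathcal L_{T+1}(\theta)\prod_{k\le K}\frac{\mathcal L_{t_k}(\bar\theta_k)}{\int\mathcal L_{t_k}\,d\Pi_i}\ d\Pi_i^{\otimes(K+1)},$$
where the outer integral is over the true pair and the $K$ sampled pairs.

The likelihoods are positive and jointly continuous in the model and the gains, which range over a compact set. The denominators therefore converge uniformly in the gains and stay bounded away from zero. The product measures converge weakly, so the densities converge pointwise. Scheffé's lemma completes the proof. ∎

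## Appendix D. Proof of Lemma 6

A standard Gaussian $n\times r$ matrix has norm greater than $\sqrt n+\sqrt r+s$ with probability at most $e^{-s^2/2}$. A union bound over intervals gives (E1).

For (E3), condition on $\theta$ and on the history up to and including the sample at $t_k$. Each of the two sums is then a centered Gaussian with covariance at most $\alpha^2(1-\delta^2)^{-1}I$. Its weighted squared norm has mean at most $M_J\alpha^2/(1-\delta^2)$, and so exceeds $Cs$ with probability at most $2e^{-s}$. A union bound over $k$ and $t$ gives (E3).

For (E2), we use the self-normalized bound [12, Theorem 1]. For a fixed unit vector $v$, with probability at least $1-\eta$, it states that for all $t$,
$$\Bigl\|V_t^{-1/2}\sum_{s<t}z_sw_s^\top v\Bigr\|^2\le\log\det V_t+2\log(1/\eta).$$
Apply it on a $\frac12$-net of the unit sphere with at most $5^n$ points. The estimate $\tilde\theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1}^\top$ then satisfies, with probability at least $1-\eta$,
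$$\|V_t^{1/2}(\theta-\tilde\theta_t)\|\le M_\theta+2\sqrt{\log\det V_t+2\log(5^n/\eta)}\qquad\text{for all }t.$$
By (PS), each sample $\bar\theta_k$ violates this inequality at $t=t_k$ with probability at most $\eta$. Take $\eta$ to be a sufficiently small fixed negative power of $3dT$. A union bound over episodes and the triangle inequality give (E2). ∎
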